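# The Stackelberg Game: an easy first point and a hard last point

Claude

*Autonomous unpublished manuscript*

**Abstract.** White and then Black place $n$ points in a rectangle and score the areas of their Manhattan Voronoi cells. Byrne (2022) tabulated Black's best single point against a regular row or grid. We examine how far this analysis extends. Given $n-1$ of Black's points, computing the exact value of the best last point is at least as hard as verifying an upper bound on a $(\max,+)$-convolution, even when White plays a regular row (in a tall rectangle). It is at least as hard as 3SUM when White plays collinear points in a square. If Black has placed nothing, however, the best single point against any arrangement can be found exactly in time $n\log^{O(1)}(nL)$, for integer coordinates of size at most $L$.

Three standard results are used. We write $\tilde O(M)$ for $M\log^{O(1)}(M+2)$.

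**Fact A** (Lee & Wong, 1980; Klein, 1989). *The Manhattan Voronoi diagram of $n$ points, with ties awarded to the point of least index, has $O(n)$ straight edges and can be built in time $O(n\log n)$.*

**Fact B** (range trees; de Berg et al., 2008). *For $M$ points in fixed dimension, one can build in time $\tilde O(M)$ a family of subsets of total size $\tilde O(M)$ with the following property. The points in any product of intervals can be returned in polylogarithmic time as a disjoint union of these subsets.*

**Fact C** (Dobkin & Kirkpatrick, 1990). *After $O(M\log M)$ preprocessing, any linear function can be maximised over $M$ given points of $\mathbb R^3$ in time $O(\log M)$.*

---

Knowing Black's best point against a regular arrangement, we may ask for more in two ways. White might play irregularly, or Black might already own some points. We shall see that only the second change is a serious obstacle.

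The arena $\mathcal P$ is an axis-parallel rectangle, $\|\cdot\|$ is the Manhattan norm, and $W\subset\mathcal P$ is White's set of $n$ points. Put $r(z)=\min_{w\in W}\|z-w\|$. Black's score with a set $B$, and the gain from a further point $b$, are

$$\mathcal B(B)=Area\{z\in\mathcal P:\ \|z-b'\|<r(z)\text{ for some }b'\in B\},\qquad G_B(b)=\mathcal B(B\cup\{b\})-\mathcal B(B).$$

We write $A=G_\emptyset$ for the area won by a single point. The gain can jump when $b$ crosses a diagonal through a white point, so its supremum need not be attained. *Finding the best point* means computing the supremum, a limiting position, and a region from which to approach it. By Fatou's lemma $G_B$ is lower semicontinuous, so ignoring finitely many lines does not change the supremum. Running times count arithmetic operations.

Byrne, Fekete, Kalcsics and Kleist (2023) determined who wins this game. Byrne (2022) studied the scores, deriving closed forms for $\sup A$ against rows and grids and identifying the interaction between Black's points as the main difficulty in going further. His method comes from Averbakh, Berman, Kalcsics and Krass (2015), who gave polynomial exact algorithms for adding a facility in a convex polygon. They partition the arena and optimise over each part. This takes at least quadratic time, since the diagonals through a row already cut a square into $\Omega(n^2)$ parts. We know of no earlier subquadratic exact algorithm.

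For Euclidean distances, Cheong, Efrat and Har-Peled (2007) approximate the best point in near-linear time, and Fekete and Meijer (2005) show that Black's full problem is NP-hard in polygons with holes. With finitely many customers, the best point is 3SUM-hard for Euclidean distances and computable in $O(n\log n)$ time for Manhattan distances (Cabello et al., 2010). In that discrete model Black's earlier points cause no difficulty, as one simply deletes their customers. Continuous demand behaves differently.

**Theorem 1.** *Each problem below reduces in time $O(M\log M)$ to one computation of $\sup G_B$, with $n=O(M)$, $|B|=n-1$, and integer coordinates of size $(2ME)^{O(1)}$.*

*(a) Given sequences $a,a',a''$ of $M$ integers in $[-E,E]$, indexed from $0$, compute $\max_{k+l<M}(a_k+a'_l-a''_{k+l})$. Here $W$ is the regular $1\times n$ row in a rectangle chosen by the reduction.*

*(b) (3SUM.) Given $S_1,S_2,S_3\subseteq\{1,\dots,E\}$ of size at most $M$, decide whether $S_1+S_2$ meets $S_3$. Here $\mathcal P$ is a square and $W\cup B$ lies on its horizontal midline.*

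**Theorem 2.** *Let $\mathcal P=[0,p]\times[0,q]$ with integers $p,q\le L$, where $L\ge2$, and let $W$ be any $n$ points of $\mathcal P$ with integer coordinates. Black's best single point can be found exactly in time $\tilde O(n)\log^2L$.*

Theorem 1 is a lower bound by reduction, in the sense of Gajentaan and Overmars (1995). Alman and Vassilevska Williams (2026) refuted the conjectures that its two problems need essentially quadratic time, but the best exponent we know for integer 3SUM is $1.921$ (*3SUM in $O(n^{1.921})$ time*, 2026). Extending Theorem 2 to the last point would make 3SUM near-linear for polynomially bounded integers. Doing so only against regular rows would compute $(\max,+)$-convolutions of such integers in time $\tilde O(M^{3/2})$, by Theorem 7 of Cygan et al. (2019).

Section 1 proves Theorem 1. Section 2 describes $A$ for an arbitrary arrangement, and Section 3 maximises it.

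## 1 White plays a row

Both parts of Theorem 1 come from one weighted problem. We are given positive integers $U,K$, sets $X,Y\subseteq\{0,\dots,U\}$ containing $0$, and a set $Z\subseteq\{-U,\dots,U\}$ containing $\pm U$. The total size $N=|X|+|Y|+|Z|$ is odd. The three sets carry weights $\alpha,\beta,\gamma$, which are multiples of $1/K$ in $[-\frac18,0]$. A triple $(i,j,k)\in X\times Y\times Z$ is *feasible* if $j-i=2k$. We seek the greatest total weight of a feasible triple, if one exists.

### 1.1 Black's first $n-1$ points

Let $1/\varepsilon$ be a sufficiently large fixed power of $2UK$. By $O^*(\varepsilon^k)$ we mean a quantity bounded by $\varepsilon^k$ times a fixed polynomial in $U$. Set

$$m=\frac{N+1}2\ge3,\qquad R=U+m+1,\qquad H=\frac m{2\varepsilon}.$$

The arena extends from height $-H$ to height $H$. All points of $W\cup B$ lie at height $0$, and we identify them with their abscissae. White plays

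- *left* points $-R-i$ for $i\in X$, and *right* points $R+j$ for $j\in Y$;
- *central* points $k\in Z$;
- *open* points $\pm(U+1),\dots,\pm(U+m)$.

For each white point $w$ that is not open, Black plays $w-\mu_w$ and $w+\mu_w$, with $\mu_w$ defined next. Thus $n=2N+1$ and $|B|=n-1$.

Let $\phi$ be the piecewise linear function on $[-U,U]$ that interpolates the values $2k^2-\gamma(k)$ at $k\in Z$. For $|k|<U$ let $g_k$ be the increase in its slope at $k$, so that $g_k\ge4-\frac14$. Put $g_{\pm U}=3$, and give the central points $\mu_k=\varepsilon g_k$.

For the right points we prescribe the partial sums

$$\sum_{j'\in Y,\ j'\le j}\mu_{R+j'}=\varepsilon(j+3)+\frac\varepsilon H\,\theta_Y(j)\qquad(j\in Y).\tag{1}$$

The function $\theta_Y=O^*(1)$ will be chosen later, with $\theta_Y(0)=0$. Hence $\mu_{R+j}=\varepsilon d_j+O^*(\varepsilon^2)$, where $d_0=3$ and otherwise $d_j$ is the distance from $j$ to its predecessor in $Y$. The left points are treated in the same way, using $X$ and a function $\theta_X$. Every $\mu_w$ is positive and $O^*(\varepsilon)$.

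Each white point now retains a vertical strip $S_w\times[-H,H]$. If $w$ is not open, $S_w$ is centred on $w$ and has length $\mu_w$. Each block of open points retains an interval of length $m-3\varepsilon$. In every $S_w$, the parts on either side of $w$ differ in length by a factor below two. Let $S=\bigcup_wS_w$.

### 1.2 The encroachment of the last point into White's strips

By symmetry take $b=(x,y)$ with $y\ge0$, and put $u=x+y$ and $v=x-y$. Let $\delta(s)$ be the distance from $s$ to $W$, and let $e(s)=|s-x|-\delta(s)$.

For $s\in S$, the point $b$ takes $(s,t)$ exactly when $e(s)<|t|-|t-y|$. It therefore takes nothing from column $s$ if $e(s)\ge y$. If $-y\le e(s)<y$, it takes the length

$$T(s;v,u)=H-\frac{y+e(s)}2=H+\frac{\delta(s)}2-\frac{\max\{s-v,\ u-s\}}2 .$$

Since $\delta(s)\le|s-w|$, with equality on $S_w$, each white point $w$ satisfies the following.

1. If $v<w<u$, then $e>-y$ everywhere and $e<y$ on $S_w$.
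2. If $w\ge u$, then no column $s\ge w$ is touched, and a column $s\in S_w$ is touched only if $2s<u+w$. The mirror statement holds if $w\le v$.

For white points $v'\le u'$ define

$$F(v',u')=\sum_{w\in W\cap[v',u']}\ \int_{S_w}T(s;v',u')\,ds .$$

By 1 and 2, this is the limit of $G_B(b)$ as $v\uparrow v'$ and $u\downarrow u'$.

**Lemma 1.1.** $\ \sup G_B=\max_{i\in X,\,j\in Y}F(-R-i,R+j)$.

*Proof.* For white points $v',u'$ we have $T(s;v',u')=H+O^*(1)$ on $S$. So $F(v',u')$ is $H$ times the number of open points in $[v',u']$, up to $O^*(1)$. A maximising pair therefore spans all the open points, and the maximum exceeds $2H$.

Raising $u'$ from $R-1$ to $R$ adds a strip worth $3m/2+O^*(\varepsilon)$. It costs at most $|S|/2=m+O^*(\varepsilon)$ on the other strips. Hence a maximising pair has $u'\ge R$, and likewise $v'\le-R$.

It remains to bound $G_B(b)$ for an arbitrary $b$. If $(v,u)$ contains no white point, then by 2 the touched columns lie in one component of $\mathbb R\setminus W$. There $S$ has length at most $1$, so $G_B(b)\le2H$.

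Otherwise every touched column yields $T(s;v,u)$. Let $v'$ and $u'$ be the first and last white points whose strips are touched. Put $\lambda=\max\{u'-u,0\}$ and $\lambda'=\max\{v-v',0\}$. Replacing $(v,u)$ by $(v',u')$ lowers $T$ by at most $(\lambda+\lambda')/2$.

If $\lambda>0$, then by 2 the part of $S_{u'}$ left of $u'$ is longer than $\lambda/2$. The part right of $u'$ is untouched and is longer than $\lambda/4$. The mirror statement holds for $\lambda'$. Consequently

$$F(v',u')-G_B(b)\ge(\lambda+\lambda')\left(\frac{H-O^*(1)}4-\frac{|S|}2\right)\ge0.\qquad\square$$

### 1.3 Black's best last point

Take $v=-R-i$ and $u=R+j$, so that $x=(j-i)/2\in[-U/2,U/2]$ and $y=R+(i+j)/2$. Below, "const" denotes a term independent of $i$ and $j$.

**Theft from the open strips.** One block lies on each side of $x$. Together they contribute
$$\text{const}-\tfrac12(m-3\varepsilon)(i+j).$$

**Theft from the central strips.** These contribute
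$$\varepsilon\sum_{k\in Z}g_k\Big(H-\frac y2-\frac{|x-k|}2\Big)+O^*(\varepsilon^2).$$
By the choice of the $g_k$, the function $\frac12\sum_kg_k|x-k|$ differs from $\phi(x)$ by an affine function on $[-U,U]$.

**Theft from the left and right strips.** Up to $O^*(\varepsilon^2)$, the right strips contribute $\sum_{j'\le j}\mu_{R+j'}\big(H-\frac{2R+j'+i}2\big)$. By (1) this is
$$\frac m2(j+3)+\varepsilon\theta_Y(j)-\frac\varepsilon2\,i(j+3)-\frac\varepsilon2\sum_{j'\le j}d_{j'}(2R+j')+O^*(\varepsilon^2).$$
The left strips give the same expression with the roles of $i$ and $j$ exchanged.

When we add these contributions, the terms $\pm m(i+j)/2$ cancel. Apart from the error, the only terms coupling $i$ and $j$ are $-\varepsilon\phi(x)$ and $-\varepsilon ij$. Since $-ij=2x^2-(i^2+j^2)/2$, we obtain

$$F(-R-i,R+j)=\text{const}+\varepsilon\big(2x^2-\phi(x)+\psi_X(i)+\theta_X(i)+\psi_Y(j)+\theta_Y(j)\big)+O^*(\varepsilon^2).$$

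The functions $\psi_X,\psi_Y$ collect the remaining terms. They are $O^*(1)$, do not depend on $\varepsilon$, $\theta_X$ or $\theta_Y$, and can be tabulated in linear time after sorting. Choose $\theta_X=\alpha-\psi_X$ and $\theta_Y=\beta-\psi_Y$, each shifted to vanish at $0$. Then

$$F(-R-i,R+j)=\text{const}+\varepsilon\,\Phi(i,j)+O^*(\varepsilon^2),\qquad\Phi(i,j)=\alpha(i)+\beta(j)+2x^2-\phi(x).\tag{2}$$

*Proof of Theorem 1.* If $x\in Z$, then $\Phi(i,j)$ is the weight of the feasible triple $(i,j,x)$, and is at least $-\frac38$. Otherwise $x\in\frac12\mathbb Z$ lies strictly between consecutive elements $k<k'$ of $Z$, and
$$\Phi(i,j)\le-2(x-k)(k'-x)\le-\tfrac12.$$
We can compute $F(-R,R)$ and $\Phi(0,0)$ in linear time. By Lemma 1.1 and (2), the value $\sup G_B$ then gives $\max\Phi$ with error $O^*(\varepsilon)<1/(16K)$. This solves the weighted problem.

(a) Let $U=2M$ and $K=64E$, and let $X,Y,Z$ be the full integer ranges. For $0\le k<M$ put
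$$\alpha(2M-2k)=\frac{a_k-E}K,\qquad\beta(2k)=\frac{a'_k-E}K,\qquad\gamma(k-M)=\frac{-a''_k-E}K.$$
These weights lie in $[-\frac1{32},0]$. Give every other element weight $-\frac18$, so that no optimal triple uses it. The greatest weight is then $\big(\max(a_k+a'_l-a''_{k+l})-3E\big)/K$. White's points are $n$ consecutive integers, so they form the regular row in $[-\frac n2,\frac n2]\times[-H,H]$.

(b) Let $U=2E$ and $K=8$, and put
$$X=\{0\}\cup\{2s:s\in S_1\},\qquad Y=\{0\}\cup\{2s:s\in S_3\},\qquad Z=S_2\cup\{\pm U\}.$$
Add $1$ to $X$ if this is needed to make $N$ odd. In $X$ and $Y$, give the elements $0$ and $1$ weight $-\frac18$. All other weights are $0$. No feasible triple uses $k=\pm U$, so a feasible triple of weight $0$ exists exactly when $S_1+S_2$ meets $S_3$. Take $\mathcal P=[-H,H]^2$.

In both cases the slopes of $\phi$ are multiples of $1/K$, so the values of $\theta_X,\theta_Y$ are multiples of $1/(4K)$. Scaling by $4Km\varepsilon^{-2}$ makes all coordinates integers of the stated size. $\square$

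## 2 White plays an arbitrary arrangement

From now on $B=\emptyset$ and the input is as in Theorem 2. In the coordinates $u=x+y$ and $v=x-y$, Manhattan distance is the maximum norm and the area element is $\frac12\,du\,dv$. A *diagonal* is a line on which $u$ or $v$ is constant. A *box* is a product of a $u$-interval and a $v$-interval. Horizontal, vertical and compass directions still refer to $x$ and $y$. A point is *generic* if neither $u$ nor $v$ is an integer.

For $z\in\mathcal P$, the open ball of radius $r(z)$ about $z$ is a box
$$D_z=(u^-,u^+)\times(v^-,v^+).$$
We name its sides after these four coordinates. If $z\in W$, its sides and corners all reduce to $z$. The ball contains no white point, has one on some side, and satisfies $A(b)=Area\{z\in\mathcal P:b\in D_z\}$.

### 2.1 Theft from a quarter cell

Cut each cell of the diagram in Fact A, within $\mathcal P$, by the horizontal and vertical lines through its generator. Ignore parts of area zero. The resulting *quarter cells* have $O(n)$ vertices in all, which we call *nodes*. A *segment* is the part within $\mathcal P$ of a side of $D_z$, for a node $z$. Thus we speak of $u^-$-segments, $u^+$-segments, and so on.

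By symmetry, consider a quarter cell $Q$ north-east of its generator, with the generator at the origin. On $Q$ we have $r(s,t)=s+t$ and
$$D_{(s,t)}=(0,2s+2t)\times(-2t,2s).$$
Hence $b$ steals nothing from $Q$ if $u\le0$, and otherwise it steals
$$Q\cap K_b,\qquad K_b=\{(s,t):2s>v,\ 2t>-v,\ 2s+2t>u\}.\tag{3}$$

Each edge of $Q$ separates two affine pieces of $r$, bounds a region of ties, or lies on $\partial\mathcal P$. In each case $2s$, $2t$ or $2s+2t$ is a constant integer along it. So for every node $z$, the sides of $D_z$ lie on integer diagonals.

All the intervals $[-2t,2s]$ contain $0$, which gives two covering properties.

- **(C1)** The $u^-$-sides of the balls $D_z$, $z\in Q$, are covered by those of the nodes of $Q$ with largest $s$ and largest $t$.
- **(C2)** Along an edge of $Q$ with $s+t$ constant, the $u^+$-sides are covered by those of the two ends.

**Lemma 2.1.** *Let $b$ be an interior point of $\mathcal P$.*

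*(i) If $b$ lies on no segment, and on no horizontal or vertical line through a node, then $A$ is a polynomial near $b$.*

*(ii) If $b$ lies on no $u^+$-segment, then $A$ does not jump downwards as $u$ increases through $b$.*

*Proof.* (i) Consider $Q$ as above. If $u\le0$, the theft from $Q$ vanishes near $b$; for $u=0$ this follows from (C1). Suppose $u>0$. The boundary of $K_b$ contains no node $z$ of $Q$, since $b$ would then lie on a side of $D_z$. By (C2), its slanted side meets no slanted edge of $Q$.

The corner $(v/2,y)$ of $K_b$ lies on no horizontal edge, by hypothesis. It lies on no vertical edge, since the upper end of that edge would be a node on $\partial K_b$. The other corner is symmetric. So the two boundaries cross transversally, away from all vertices, and the area in (3) is locally a polynomial.

(ii) A downward jump requires a set of $z$ of positive area for which $b$ lies on the $u^+$-side of $D_z$. The coordinate $u^+$ is a non-constant affine function of $z$ on every quarter cell except the south-west ones. On those, the reflection of (C1) would put $b$ on a $u^+$-segment. $\square$

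### 2.2 The partition of the arena

The horizontal and vertical lines in Lemma 2.1 turn out to be unnecessary. This is where the first point differs from the last, whose gain in (2) bends along many vertical lines.

Let $z\notin W$. Call a white point on the boundary of $D_z$ *essential* unless it is a corner and one of the two sides through it has a white point in its relative interior. A side is *held* if it contains an essential point. A node is *proper* if it belongs to $W$, lies on $\partial\mathcal P$, or has two opposite sides of its ball held. A *knot* is a corner of $D_z$ for a proper node $z$. There are $O(n)$ knots, and Facts A and B find them in time $\tilde O(n)$.

A function on $\mathcal P$ is *elementary* with centre $a$ if it is a polynomial of degree at most two in each of the four open quadrants cut out by the diagonals through $a$.

**Lemma 2.2.** *At generic points, $A$ is a sum of $O(n)$ elementary functions centred at knots. These can be computed in time $\tilde O(n)$.*

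*Proof.* A *facet* is the union of all quarter cells on which $r$ is one given affine function. We first show that every corner of a facet is a proper node.

Near an interior point $z\notin W$, the distance to a white point inside a side of $D_z$ is the distance to the line of that side. The distance to a white corner is the larger of two such distances. Inessential points can therefore be omitted from the minimum defining $r$. If no two opposite sides are held, then locally $r$ is affine, or is the minimum or maximum of two affine functions. So $z$ is not a corner of a facet.

For generic $b$ and almost every $z$,
$$\mathbf 1[b\in D_z]=\big(\mathbf 1[u>u^-]-\mathbf 1[u>u^+]\big)\big(\mathbf 1[v>v^-]-\mathbf 1[v>v^+]\big).$$
Expanding and integrating gives one term for each corner of the ball. We treat the east corner; the argument for the others is the same. Let $\nu$ be the image of area on $\mathcal P$ under $(s,t)\mapsto(s+r(s,t),t)$. The term is the $\nu$-measure of the quadrant $\{u'<u,\ v'<v\}$. On each horizontal line the map is continuous, with slopes $0$ and $2$.

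*Facets of slope $0$.* Such a facet maps into one diagonal. The density there is proportional to the length of the facet's horizontal cross-section. It is therefore linear between images of corners of the facet, which are knots. The mass that one linear piece puts in the quadrant is the difference of two elementary functions, centred at its ends.

*Facets of slope $2$.* Together these give density $\frac12$ on the single polygon
$$\{(s,t):0\le t\le q,\ \ r(0,t)\le s\le p+r(p,t)\}.$$
Its vertices are knots. Each edge is diagonal or lies on a line containing a side of $\mathcal P$.

The indicator of this polygon is a signed sum of the regions swept by moving its edges in the direction of increasing $v$. Each such region of positive area is the difference of two wedges with apexes at the ends of the edge. Each wedge is bounded by a ray of increasing $v$ and by a ray along the line of the edge towards increasing $u$.

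The area that a wedge shares with the quadrant is quadratic in $b$ on each sector cut out by that line and the two diagonals through the apex. The line is itself a diagonal or misses the interior of $\mathcal P$. So on $\mathcal P$ this area is elementary.

There are $O(n)$ pieces in all, and they are obtained from the quarter cells by sorting. $\square$

By Fact B we can now answer a *query*, asking for the polynomial that equals $A$ near a given generic point, in polylogarithmic time.

**Corollary 2.3.** *Let $C\subset\mathcal P$ be open and convex and contain no knot. At generic points of $C$,*
$$A=f+\sum_cf_c\,\mathbf 1[u>c]+\sum_cf'_c\,\mathbf 1[v>c]$$
*for polynomials $f,f_c,f'_c$ of degree at most two. The sums run over the diagonals that carry a segment meeting $C$.*

*Proof.* The set $C$ meets at most three of the quadrants at any knot, so each elementary function has this form on $C$. By Lemma 2.1(i), the total coefficient of any other diagonal meeting $C$ is zero. $\square$

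**Lemma 2.4.** *There is a finite set $\mathcal Q$ of quadratic forms, independent of the input, that contains the quadratic part of $A$ at every generic point.*

*Proof.* It suffices to treat the part of Black's cell north-east of $b$, for $b$ outside finitely many lines. For $\xi,\zeta\ge0$ put $\sigma=\xi+\zeta$ and $\tau=u+2\sigma$. The point $(x+\xi,y+\zeta)$ is in the cell exactly when $\xi\le p-x$, $\zeta\le q-y$, and the box $[u,\tau]\times[v-2\zeta,v+2\xi]$ contains no white point.

Among white points with $u$-coordinate in $[u,\tau]$, let $V_+(\tau)$ be the least $v$-coordinate above $v$ and $V_-(\tau)$ the greatest below $v$, allowing $\pm\infty$. These are monotone step functions, unchanged by small moves of $b$. Slicing by $\sigma$ gives the area
$$\frac12\int_u^\infty\Big(\min\Big\{\sigma,\ p-x,\ \frac{V_+(\tau)-v}2\Big\}+\min\Big\{\sigma,\ q-y,\ \frac{v-V_-(\tau)}2\Big\}-\sigma\Big)_+d\tau .$$
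In each minimum the first term increases with $\tau$, the second is constant, and the third does not increase. The integrand is positive on an initial interval. So the integral splits into at most five pieces.

On each piece the integrand is a step function of $\tau$ plus one of finitely many linear forms in $\tau,u,v$. Each endpoint is locally affine in $(u,v)$, with one of finitely many linear parts. The step functions contribute only affine terms to the integral, which leaves finitely many possible quadratic parts. $\square$

## 3 Black's best point: White plays an arbitrary arrangement

We cover the arena by boxes without knots, and treat all the parts of one box together. The device of using boxes that are crossed only from side to side is due to Overmars and Yap (1991). The main task is to keep the number of crossings near-linear.

### 3.1 A box without knots

**Lemma 3.1.** *Let at most $M$ closed $u$-intervals $I_i$ and at most $M$ closed $v$-intervals $J_j$ carry polynomials $f_i$ and $f'_j$ of degree at most two. Call $(i,j)$ admissible if the interiors of $I_i\times J_j$ and $\mathcal P$ meet. Suppose that the quadratic part of $f_i+f'_j$ lies in $\mathcal Q$ for every admissible pair. Then the maximum of $f_i+f'_j$ on $(I_i\times J_j)\cap\mathcal P$, over all admissible pairs, can be found in time $\tilde O(M)$.*

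*Proof.* Group the indices on each side by quadratic part, and pair the groups whose parts sum to a member of $\mathcal Q$. Each index enters $O(1)$ subproblems. In one subproblem,
$$(f_i+f'_j)(b)=Q(b)+\langle\ell_i+\ell'_j,b\rangle+c_i+c'_j$$
with a fixed form $Q$.

The polygon $(I_i\times J_j)\cap\mathcal P$ is defined by eight inequalities with fixed normals. Some maximiser is a vertex, or the unique stationary point on the line of a side, or the unique stationary point in the plane. Indeed, a degenerate stationary maximiser can be slid to the boundary of its face. This gives $O(1)$ types of candidate.

For a fixed type the candidate depends affinely on the data, so it has the form $\pi_i+\pi'_j$. Its membership of the polygon amounts to $O(1)$ comparisons between a number depending on $i$ and a number depending on $j$. So does admissibility, by comparing projections in the four normal directions.

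The value of the candidate has the form
$$\kappa_i+\kappa'_j+\langle\lambda_i,\lambda'_j\rangle,\qquad\lambda_i,\lambda'_j\in\mathbb R^2.\tag{4}$$
To see this, distinguish three cases.

- If the type uses no end of $I_i$ or $J_j$, the value is $c_i+c'_j$ plus a fixed quadratic polynomial in $\ell_i+\ell'_j$. Take $\lambda_i=\ell_i$.
- Suppose it fixes $u$ at an end $h_i$ of $I_i$. Then $v$ is an end of $J_j$, or an affine function of $h_i$ and the $v$-component of $\ell_i+\ell'_j$. Every term involving both indices is linear in $h_i$ or in the $v$-component of $\ell_i$. These two numbers form $\lambda_i$.
- The remaining case is symmetric to the second.

For each $j$ we must therefore maximise a linear function over those points $(\lambda_i,\kappa_i)\in\mathbb R^3$ whose data lie in an orthogonal range of fixed dimension. Apply Fact C to each subset supplied by Fact B. $\square$

### 3.2 Windows

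Enclose $\mathcal P$ in a square box with integer corners whose side is a power of two, at least $2$ and $O(L)$. Repeatedly quarter any box of side $h\ge2$ that has a white point within distance $h$. The final boxes are the *windows*. There are $O(n)$ of each size, and $O(n\log L)$ in all.

Inside a window of side $1$, the function $A$ is a single polynomial, so one query suffices. From now on we consider windows of side $h\ge2$. Such a window has no white point within distance $h$. It has one within distance $3h$, because its parent was split.

A *chain* is a set of points that can be ordered so that both $u$ and $v$ are weakly monotone.

**Lemma 3.2.** *The knots interior to both a window and $\mathcal P$ form at most twelve chains.*

*Proof.* A node on the bottom side of $\mathcal P$ can give only one knot interior to $\mathcal P$. That knot lies on the graph $y=r(x,0)$, which is a chain because $r$ is 1-Lipschitz. The four sides give four chains.

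Classify the other knots by which corner of the ball they are, and by which pair of opposite sides is held. There are eight classes. By symmetry, consider the corners $(u_1^+,v_1^+)$ and $(u_2^+,v_2^+)$ of balls $D_1,D_2$ whose $v^-$- and $v^+$-sides are held. Both balls have side greater than $h$. Suppose that $u_2^+<u_1^+$ and $v_2^+>v_1^+$.

Let $w$ be an essential point on the $v^+$-side of $D_1$. It lies outside the window, so $u(w)<u_2^+$. Also $v_2^-<v(w)<v_2^+$. As $w\notin D_2$, we get
$$u_1^-\le u(w)\le u_2^-.$$
Thus $D_1$ is larger than $D_2$, and $v_1^-<v_2^-<v_1^+$.

A white point on the $v^-$-side of $D_2$ can then avoid $D_1$ only if $u_2^-=u_1^-$ and it lies in the relative interior of the $u^-$-side of $D_1$. But then $w$ is an end of that side, so $w$ is not essential. This contradiction shows that each class is a chain. $\square$

**Lemma 3.3.** *A window with $k$ such knots can be divided, in time $\tilde O(k+1)$, into $O(k+1)$ boxes with none of these knots in their interiors. Every diagonal meets the interiors of $O(\log(k+2))$ boxes. All cuts lie on diagonals through the knots.*

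*Proof.* For an open $u$-interval $I$, take from each chain the closed $v$-range of its knots over $I$. Let $J(I)$ be the union of these ranges, of which there are at most twelve.

Begin with the whole $u$-range $I$ of the window, and output the part of the window outside $I\times J(I)$. Split $I$ at its median knot. For each open half $I'$, output $I'\times(J(I)\setminus J(I'))$ as $O(1)$ boxes, and recurse if there are knots over $I'$.

The depth is $O(\log(k+2))$. A line of constant $u$ meets one interval $I$ per level. For a fixed chain, the ranges belonging to different intervals of one level have disjoint interiors. So a line of constant $v$ also meets the interiors of only $O(1)$ boxes per level. $\square$

### 3.3 Long segments

One segment may cross many windows. It then runs beside many white points, and we show that Black gains by moving away from them. We describe this for segments of constant $u$. Those of constant $v$ are treated symmetrically.

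Let $\omega=[u_0,u_0+h]\times[v_0,v_0+h]$ be a window. Its *reach* $d$ is the least number $d\ge4h$ such that the band $u_0-3h\le u\le u_0+4h$ contains white points $w^+,w^-$ with
$$v_0+h\le v(w^+)\le v_0+d,\qquad v_0+h-d\le v(w^-)\le v_0 .$$
Both are within distance $d$ of every point of $\omega$. If there are no such points, put $d=\infty$.

A segment of constant $u$ that meets the interior of $\omega$ is *long* for $\omega$ if its $v$-range contains $[v_0-10d,\ v_0+h+10d]$. Otherwise it is *short* for $\omega$.

**Lemma 3.4.** *Each segment is short for $O(\log^2L)$ windows.*

*Proof.* Fix $h$. The windows of side $h$ whose interiors the segment meets share one $u$-range. Let their $v$-ranges begin at $v_1<\dots<v_k$. Each has a white point within distance $3h$. Using those of windows $a-4$ and $a+4$, we see that window $a$ has reach at most $v_{a+4}-v_{a-4}$.

The segment covers $[v_2,v_k]$. If it is short for window $a$, where $7\le a\le k-6$, it follows that
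$$\frac{v_{a+4}-v_2}{v_{a-4}-v_2}>\frac{11}{10}\qquad\text{or}\qquad\frac{v_k-v_{a-4}}{v_k-v_{a+4}}>\frac{11}{10}.$$
Both ratios always exceed $1$, and their products over $a$ telescope to at most $L^{O(1)}$. So this happens $O(\log L)$ times. There are $O(\log L)$ values of $h$. $\square$

**Lemma 3.5.** *Suppose that long $u^-$-segments for $\omega$ lie on $u=c$ and $u=c'$, where $c<c'$. Then every long $u^+$-segment for $\omega$ has $u\le c$. Moreover, $\partial A/\partial u>0$ at each generic point of $\omega$ with $c<u<c'$.*

*Proof.* Let $b=(x,y)$ be such a point. The ball with a side on $u=c$ contains the box
$$\Omega=(c,c+20d)\times(v-10d,v+10d),$$
so $\Omega$ contains no white point. Hence $u(w^\pm)\le c$. In the same way, a long $u^+$-segment on $u=c''$ forces $u(w^\pm)\ge c''$. This proves the first claim.

Move $b$ to $b'=(x+\eta,y+\eta)$, where $0<\eta<d/2$ and $[u,u+2\eta]$ contains no integer.

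*The loss.* If $z$ is lost, then $b\in D_z$ and $u<u^+(z)\le u+2\eta$. If $r(z)>d$, then $D_z$ would contain $w^+$ or $w^-$. So $r(z)\le d$, and $|v(z)-v|<d$.

Along a line of constant $v(z)$, the continuous function $u^+(z)=u(z)+r(z)$ has slopes $0$, $1$ and $2$. It has slope $0$ only at integer values. So the lost points on this line have $u$-length at most $2\eta$. The lost area is at most $\frac12\cdot2\eta\cdot2d=2d\eta$.

*The gain.* The ball with a side on $u=c'$ has a white point $w=(w_x,w_y)$ on its boundary, and $u(w)\ge c'>u+2\eta$. By symmetry assume $v(w)\ge v$. Then $w_x-(x+\eta)\ge|w_y-(y+\eta)|$. So every point $(w_x,t)$ is at least as close to $w$ as to $b'$.

Fix $t\in[y+d,y+4d]$. We have $t\le q$, because the long segment puts the point with $(u,v)$-coordinates $(c,v-10d)$ in $\mathcal P$. On $x+\eta\le s\le w_x$ consider the 2-Lipschitz function
$$\chi(s)=r(s,t)-\|(s,t)-b\|=r(s,t)-\|(s,t)-b'\|-2\eta .$$
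The closed ball about $(x+\eta,t)$ through $b$ lies in $\Omega$, so $\chi(x+\eta)>0$. We also have $\chi(w_x)\le-2\eta$. The points with $-2\eta<\chi\le0$ are gained, and they have length at least $\eta$. The gained area is therefore at least $3d\eta$, which exceeds the loss by at least $d\eta$. $\square$

### 3.4 Black's best point

*Proof of Theorem 2.* We process each window $\omega$ of side at least $2$ in three steps.

**Marking.** Mark the $u$-coordinates of the sides of $\omega$, of the knots in Lemma 3.2, and of the short segments of constant $u$. In each open gap between consecutive marks, find the first and last long $u^-$-segments and *discard* the interval between them. Do the same for the long $u^+$-segments. Then mark these values too, at most four per gap. Repeat the procedure for $v$.

The reaches, knots, short segments and extreme long segments are all found by orthogonal range queries. For this purpose a segment is stored as the triple formed by its constant coordinate and its two ends. If $\omega$ has $M_\omega$ marks, the cost is $M_\omega\log^{O(1)}n$. By Lemma 3.4,
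$$\sum_\omega M_\omega=O(n\log^2L).$$

**Discarding loses nothing.** Let $(c,c')$ be discarded between $u^-$-segments. No $u^+$-segment with $u\in(c,c']$ meets the interior of $\omega$: short ones were marked, and long ones are excluded by Lemma 3.5. By Lemmas 3.5 and 2.1(ii), the value of $A$ at a generic point over $(c,c')$ is at most its limit as $u\downarrow c'$ with the same $v$.

Points just beyond $c'$ lie in $\omega\cap\mathcal P$, over an interval that is kept. The mirror argument handles intervals between $u^+$-segments. We can then move $v$ in the same way while fixing $u$. So the supremum over $\omega\cap\mathcal P$ is the supremum over products of kept intervals.

**Maximising.** Divide $\omega$ by Lemma 3.3. For one resulting box, let $C$ be the interior of its intersection with $\mathcal P$, and skip the box if $C$ is empty. Let $I_i$ and $J_j$ be the kept intervals between consecutive marks whose interiors meet the projections of $C$. Every segment meeting $C$ lies at a mark or in a discarded interval. By Corollary 2.3, there are polynomials $f_i,f'_j$ with $A=f_i+f'_j$ at the generic points of $(I_i\times J_j)\cap C$.

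We obtain $f_{i+1}-f_i$ from two queries at points of $C$ with the same $v$, one over each interval. If the intervals are adjacent, such points exist because $C$ is open and convex. Otherwise their facing ends carry long segments, which cross the whole window inside $\mathcal P$. In either case we may use a half-integer $v$ and take $u$ at distance $\frac14$ from the facing ends. The differences $f'_{j+1}-f'_j$ are found likewise, and one more query fixes the common additive term.

Lemmas 2.4 and 3.1 now give the maximum over the kept part of the box, with a maximiser and the polygon from which it is approached. Each mark crosses $O(\log n)$ boxes, so the window takes time $M_\omega\log^{O(1)}n$. Summing over the windows gives $\tilde O(n)\log^2L$. $\square$

Finally, the last point never needs more than quadratic time. Apply Fact A to $W\cup B$ with White's points listed first, and cut White's quarter cells into $O(n)$ trapezoids. By (3), the theft from each is piecewise quadratic and changes form on $O(1)$ lines. Building and traversing the arrangement of these lines (de Berg et al., 2008), and maximising on each face, finds $\sup G_B$ in time $O(n^2)$ whenever $|B|<n$.

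For polynomially bounded integer coordinates, the best single point therefore takes near-linear time, while the cost of the best last point lies between that of 3SUM and $O(n^2)$. We leave open whether the last point can be found in time $O(n^{2-\epsilon})$ for some $\epsilon>0$.

## References

*3SUM in $O(n^{1.921})$ time via selected-entries subset convolution.* (2026). arXiv:2612.10907.

Alman, J., & Vassilevska Williams, V. (2026). *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.* arXiv:2610.06783.

Averbakh, I., Berman, O., Kalcsics, J., & Krass, D. (2015). Structural properties of Voronoi diagrams in facility location problems with continuous demand. *Operations Research, 63*, 394–411.

Byrne, T. (2022). *The Stackelberg Game: responses to regular strategies.* arXiv:2211.06472.

Byrne, T., Fekete, S. P., Kalcsics, J., & Kleist, L. (2023). Competitive location problems: Balanced facility location and the One-Round Manhattan Voronoi Game. *Annals of Operations Research, 321*, 79–101.

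Cabello, S., Díaz-Báñez, J. M., Langerman, S., Seara, C., & Ventura, I. (2010). Facility location problems in the plane based on reverse nearest neighbor queries. *European Journal of Operational Research, 202*, 99–106.

Cheong, O., Efrat, A., & Har-Peled, S. (2007). Finding a guard that sees most and a shop that sells most. *Discrete & Computational Geometry, 37*, 545–563.

Cygan, M., Mucha, M., Węgrzycki, K., & Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms, 15*(1). Theorem numbering follows arXiv:1702.07669.

de Berg, M., Cheong, O., van Kreveld, M., & Overmars, M. (2008). *Computational geometry: Algorithms and applications* (3rd ed.). Springer.

Dobkin, D. P., & Kirkpatrick, D. G. (1990). Determining the separation of preprocessed polyhedra: A unified approach. In *Proceedings of ICALP* (pp. 400–413).

Fekete, S. P., & Meijer, H. (2005). The one-round Voronoi game replayed. *Computational Geometry, 30*, 81–94.

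Gajentaan, A., & Overmars, M. H. (1995). On a class of $O(n^2)$ problems in computational geometry. *Computational Geometry, 5*, 165–185.

Klein, R. (1989). *Concrete and abstract Voronoi diagrams.* Springer.

Lee, D. T., & Wong, C. K. (1980). Voronoi diagrams in $L_1$ ($L_\infty$) metrics with 2-dimensional storage applications. *SIAM Journal on Computing, 9*, 200–211.

Overmars, M. H., & Yap, C.-K. (1991). New upper bounds in Klee's measure problem. *SIAM Journal on Computing, 20*, 1034–1045.
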